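# Structural Balance and Imbalance-Driven Appraisal Dynamics: The Time Needed to Approach Two Factions on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural balance theory explains factions by the efforts of individuals to remove the imbalance around them. We ask on which networks any such mechanism can work, and how quickly. We consider all dynamics on a fixed finite network in which individuals communicate with their neighbors and perceive appraisals only through the balance of the dyads and triads in their ego-networks. Memory and randomness are unrestricted. We prove that the least time needed to come within $\varepsilon n$ links of two-faction balance, in expectation, is governed by one graph parameter. It is the least radius of a partition into weakly linked communities on which triad-wise balance nearly implies two-faction balance. The upper and lower bounds are both linear in this radius. Their constants depend only on $\varepsilon$ and the maximum degree $\Delta$, and the lower bound uses the radius at accuracy $O(\sqrt{\Delta\varepsilon})$. This gives a necessary and sufficient condition for a bounded-degree family to reach every fixed accuracy in size-independent time. On networks without small communities, any such dynamics that approaches balance is sensitive to its initial condition, however long it runs. On bounded-degree expanders, a logarithmic lower bound on the worst-case time also holds for all local dynamics that use independent private randomness and leave two-faction configurations unchanged.

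## 1 Introduction

**Motivation and problem description.** Heider's theory [2] concerns the tension that a person feels in an unbalanced triad. Its best known consequence is global: a complete network without such tension splits into at most two factions [3]. Mei, Chen, Friedkin and Dörfler [1] examined this passage from local to global when the network is not complete. Their symmetry-influence-homophily (SIH) dynamics almost surely reaches *triad-wise* balance, and under a chordality condition this implies *two-faction* balance. They observed that dynamics driven by imbalance in ego-networks may otherwise fail to produce two factions, and they added opinions to the model for that reason.

The underlying question is what imbalance alone can achieve. Almost-sure convergence of one model does not answer it, since the waiting time may grow with the population and another mechanism might do better. We therefore fix a network and minimize the time to approximate two-faction balance over all imbalance-driven mechanisms.

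**Literature review.** Convergence times have been studied for particular rules. Examples are local and constrained triad dynamics [4], triad dynamics on graphs whose links lie in two triads [5], and best-edge dynamics [6]. See [7] for a recent survey. We know of no earlier characterization that covers all imbalance-driven rules. The static question of when triad-wise balance implies two-faction balance is the question of when triads span the cycle space, studied for random graphs in [11].

The closest work is that of Hutchcroft, Rospuskova and Tamuz [8], continued by Peretz and Kraizberg [9]. They relate efficient local coordination to partitions into small, weakly linked communities, a property known as amenability or hyperfiniteness [10]. Their agents compute their own actions from nearby information. In our problem nobody computes a faction label. The labels need only exist, and they may depend on the whole network, so a different argument is required.

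Several ideas in the proofs come from elsewhere. Chatterjee [12] showed, for spin glasses, that switching symmetry forces long paths into the spectral expansion of spin products. The trace argument that turns many small eigenvalues into a small non-expanding set is due to Arora, Barak and Steurer [13]. Moving a low-energy vector by repeated filtering is the Zeno method of adiabatic computation [14]. The proof of Theorem 4.3 is in the spirit of interpolation arguments against local algorithms [15] and of topological impossibility theorems in social choice [16].

**Contributions.** Firstly, Theorem 3.4 bounds the optimal time of imbalance-driven dynamics above and below by linear functions of a community radius, on every finite network. The constants depend only on the maximum degree and the accuracy, and the lower bound loses a square root in the accuracy.

Secondly, Corollary 3.5 identifies the bounded-degree families on which these dynamics can reach every fixed accuracy in bounded time.

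Thirdly, Theorem 4.1 covers arbitrarily long runs. An imbalance-driven outcome that is both nearly balanced and robust to small random changes of a random initial condition requires small communities.

Fourthly, on bounded-degree expanders where the two notions of balance coincide, the optimal time for small fixed accuracy has order $\log n$. Theorem 4.3 extends the lower bound to rules that read the signs directly, provided they use independent private randomness and leave two-faction configurations unchanged.

**Organization.** Section 2 defines the class of dynamics. Section 3 states the main theorem. Section 4 treats networks without small communities, and Section 5 concludes. The proofs are in the Appendix.

## 2 Notations and Definitions

Throughout, $G=(V,E)$ is a finite simple undirected graph with $n$ nodes and degrees at most $\Delta$, where $\Delta\ge3$. Distances are always measured in $G$. The set of nodes within distance $r$ of a node $i$, or of a set $C$, is $B(i,r)$, or $B(C,r)$. Note that $|B(i,r)|\le\Delta^{r+1}$. A set has *radius at most* $r$ if it lies in some $B(i,r)$. A link, triad or cycle is *inside* a set if all its nodes belong to the set. The *ego-network* of $i$ is the subgraph induced by $B(i,1)$. A partition of $V$ *cuts* the links that join different parts.

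An *appraisal matrix* $X$ assigns signs $X_{ij},X_{ji}\in\{-1,1\}$ to each link $\{i,j\}$. This is the bilateral case of [1], in which the SIH dynamics preserves the topology. A symmetric appraisal matrix is a *signing*. Products of appraisal matrices are entrywise. For $s\in\{-1,1\}^V$, the *switching* of $X$ by $s$ is $X^s_{ij}=s_is_jX_{ij}$.

**Definition 2.1 (Frustration).** A labeling $y\in\{-1,1\}^V$ *violates* the link $\{i,j\}$ unless $X_{ij}=X_{ji}=y_iy_j$. For $U\subseteq V$, let $\mathrm{fr}_U(X)$ be the least number of links inside $U$ violated by a labeling, and put $\mathrm{fr}=\mathrm{fr}_V$.

Thus $X$ is two-faction balanced exactly when $\mathrm{fr}(X)=0$. The quantity $\mathrm{fr}_U$ increases with $U$, and its sum over the parts of a partition is at most $\mathrm{fr}$.

**Definition 2.2 (Local and imbalance-driven dynamics).** In a *local dynamics*, each individual $i$ has a memory $\omega_i(t)$ with values in an arbitrary measurable space. The initial memories have any joint law and are independent of $X(0)$. In each round, every $i$ reads the memories and appraisals in its ego-network. A measurable function of these, which may depend on $G$, $i$ and $t$, determines its new memory and which of its appraisals $X_{ij}$ it reverses.

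The dynamics is *imbalance-driven* if this function depends on the appraisals only through the dyad signs $X_{jk}X_{kj}$ and triad signs $X_{jk}X_{kl}X_{lj}$ in the ego-network.

All random choices, including an update schedule, can be stored in the initial memories. The symmetry, influence and homophily mechanisms of [1] reverse $X_{ij}$ exactly when, respectively,
$$X_{ij}X_{ji},\qquad (X_{ij}X_{ji})(X_{ik}X_{kj}X_{ji}),\qquad (X_{ik}X_{ki})(X_{ij}X_{jk}X_{ki})$$
equals $-1$. So the SIH dynamics is imbalance-driven under any sequential or parallel schedule chosen independently of the signs. The same holds for the constrained triad dynamics of [4].

**Fact 2.3.** *Let $T\ge1$.*

*(i) In a local dynamics, $\omega_i(T)$ and $X_{ij}(T)$ depend only on the initial memories and appraisals inside $B(i,T)$.*

*(ii) Let the dynamics be imbalance-driven, and let $z$ be a signing whose triads inside $B(i,T)$ are all positive. Replacing $X(0)$ by $zX(0)$ leaves $\omega_i(T)$ unchanged and multiplies $X_{ij}(T)$ by $z_{ij}$. In particular, switching $X(0)$ by $s$ switches $X(T)$ by $s$.*

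Both statements follow by induction on $T$. For (ii), individual $i$ reads the same memories and the same dyad and triad signs in the two runs.

**Definition 2.4 (Balancing time).** For $\varepsilon>0$, let $T_G(\varepsilon)$ be the least integer $T\ge1$ such that some imbalance-driven dynamics on $G$ satisfies $\mathbb E\,\mathrm{fr}(X(T))\le\varepsilon n$ for every $X(0)$. It is infinite if there is no such $T$.

## 3 Relations between Balancing Time and Network Topology

### 3.1 The community radius

**Definition 3.1 (Gap between the two notions of balance).** For $C\subseteq V$, let $\mathrm{gap}_R(C)$ be the maximum of $\mathrm{fr}_C(z)$ over the signings $z$ whose triads inside $B(C,R)$ are all positive.

The gap does not increase with $R$. Its vanishing has a standard description, in which cycles are regarded as sets of links and added modulo 2.

**Fact 3.2.** *We have $\mathrm{gap}_R(C)=0$ if and only if every cycle inside $C$ is a sum of triads inside $B(C,R)$.*

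Indeed, signings are the linear functionals on $\mathbb F_2^E$. A cycle is therefore positive under every signing that is positive on the given triads exactly when it lies in their span. By [3], $\mathrm{fr}_C(z)=0$ exactly when all cycles inside $C$ are positive.

**Definition 3.3 (Community radius).** Let $R_G(\varepsilon)$ be the least integer $R\ge1$ for which $V$ has a partition $\mathcal P$ into sets of radius at most $R$ with
$$\#\{\text{links cut by }\mathcal P\}+\sum_{C\in\mathcal P}\mathrm{gap}_R(C)\le\varepsilon n .$$
It is infinite if there is no such $R$.

### 3.2 Characterization of the balancing time

The main theorem is proved in Appendix B.

**Theorem 3.4 (Balancing time and community radius).** *Let $G$ be a finite graph with degrees at most $\Delta$, and let $0<\varepsilon\le1$. Then:*

*(i) $T_G(\varepsilon)\le 3R_G(\varepsilon)+1$.*

*(ii) Suppose that an imbalance-driven dynamics, started from a uniformly random signing, satisfies $\mathbb E\,\mathrm{fr}(X(T))\le\varepsilon n$ for some $T\ge1$. Then*
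$$R_G\big(121\sqrt{\Delta\varepsilon}\big)\le\frac{5\Delta}{\varepsilon}\Big((T+3)\ln\Delta+\ln\frac1\varepsilon\Big).$$

*Consequently,*
$$\frac{\varepsilon}{5\Delta\ln\Delta}\,R_G\big(121\sqrt{\Delta\varepsilon}\big)-3-\log_\Delta\frac1\varepsilon\ \le\ T_G(\varepsilon)\ \le\ 3R_G(\varepsilon)+1 .$$

The dynamics behind (i) lets each community settle its own relations and ignores the links between communities. Statement (ii) says that, up to the stated losses, no imbalance-driven mechanism is faster. Neither bound involves $n$. If every accuracy is required, the losses disappear.

**Corollary 3.5 (Balance in size-independent time).** *For a family $\mathcal G$ of finite graphs with degrees at most $\Delta$, the following are equivalent:*

*(a) $\sup_{G\in\mathcal G}T_G(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(b) For every $\varepsilon>0$ there is an $R$ with the following property. Every $G\in\mathcal G$ has a partition into sets of radius at most $R$ that cuts at most $\varepsilon n$ links, and every cycle inside a part $C$ is a sum of triads inside $B(C,R)$.*

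Condition (b) holds for triangular lattices on tori, which can be cut into rhombi. It has two ingredients. The condition on cycles is a local form of the equivalence studied in [1]. The other ingredient is hyperfiniteness, and Section 4.2 shows that it can fail even when the two notions of balance coincide.

**Remark 3.6.** The idea behind Theorem 3.4(ii) is as follows. A faction labeling is a low-energy vector of the signed Laplacian of the outcome. Without small communities, every low-energy vector is spread out, so local changes barely affect it. Such a vector can then be carried continuously from one initial condition to another. This selects one of the two labelings $\pm y$ in a stable way as individuals are switched. No such selection exists, because switching everybody reverses $y$ and leaves all appraisals unchanged.

## 4 Convergence on Networks without Small Communities

### 4.1 Sensitivity to initial appraisals

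The next result has no restriction on time. It is also the first step towards Theorem 3.4, and it is proved in Appendix A.

**Theorem 4.1 (Robust balance requires small communities).** *Let $0<\varepsilon\le1$ and $0<\eta\le1/2$. Let $x$ be a uniformly random signing, and obtain $x'$ by reversing each link independently with probability $\eta$. Run an imbalance-driven dynamics from $x$ and from $x'$ with the same initial memories. Suppose that, at some time $T$,*

- *$\mathbb E\,\mathrm{fr}(X(T))\le\varepsilon n$, and*
- *the two runs differ on at most $\varepsilon n$ links in expectation.*

*Then $V$ has a partition into sets of radius at most $\lceil\Delta\ln\Delta/(\varepsilon\eta)\rceil$ that cuts at most $28\sqrt{\Delta\varepsilon}\,n$ links.*

### 4.2 Expanders

Call $G$ a *$\beta$-expander* if at least $\beta|A|$ links leave every set $A$ with $|A|\le n/2$.

**Corollary 4.2 (Time and sensitivity on expanders).** *Given $\beta>0$ and $\Delta$, there are positive $\varepsilon_0,c_1,c_2,n_0$ such that the following hold on every $\beta$-expander with $n\ge n_0$ and degrees at most $\Delta$.*

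*(i) $T_G(\varepsilon_0)\ge c_1\ln n$. If triad-wise balance implies two-faction balance on $G$, then also $T_G(\varepsilon)\le c_2\ln n$ for every $\varepsilon>0$.*

*(ii) In the setting of Theorem 4.1, take $\eta=c_2/\ln n$. At any time when $\mathbb E\,\mathrm{fr}(X(T))\le\varepsilon_0n$, the two runs differ on more than $\varepsilon_0n$ links in expectation.*

*Example:* There are bounded-degree expanders on which the two notions of balance coincide. Since $SL_3(\mathbb Z)$ is finitely presented, it has a finite generating set whose Cayley graph becomes simply connected when its triads are filled. The corresponding Cayley graphs of $SL_3(\mathbb F_p)$ are expanders [17]. For large primes $p$, their filled versions have the level-$p$ congruence subgroup as fundamental group. Its abelianization is $\mathfrak{sl}_3(\mathbb F_p)$ [18], which has odd order. Every homomorphism from this group to $\{-1,1\}$ is therefore trivial, so a signing with positive triads has only positive cycles.

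On these networks the SIH dynamics almost surely reaches two-faction balance [1]. By Corollary 4.2, changing a vanishing fraction of a random initial condition changes a fixed fraction of its final links in expectation.

Some rules prefer friendship to enmity and are not imbalance-driven. On expanders this preference does not remove the logarithmic barrier.

**Theorem 4.3 (Dynamics that read the signs).** *Let $G$ be a $\beta$-expander with degrees at most $\Delta$ and $n\ge n_0(\beta,\Delta)$. Consider a local dynamics with independent initial memories that leaves every two-faction balanced $X(0)$ unchanged. If $T\ge1$ and $\mathbb E\,\mathrm{fr}(X(T))\le\beta n/20$ for every $X(0)$, then*
$$T>\tfrac13\log_\Delta n-3 .$$

This identifies a second role for the opinions $y_i$ introduced in [1]. The person-opinion update $X_{ij}\leftarrow y_iy_j$, applied to all links at once, balances any network in one round. It escapes both lower bounds because it is not imbalance-driven and may overwrite appraisals that are already balanced.

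## 5 Conclusion

On bounded-degree networks, the time in which imbalance alone can produce approximately two factions is governed by the radius of the network's communities. Agreement between triad-wise and two-faction balance does not suffice for balance to arise in size-independent time, or robustly.

Three questions remain. We do not know whether the square-root loss in accuracy is necessary, or whether the dependence on the maximum degree can be removed. Also, the dynamics in Theorem 3.4(i) uses memory and is tailored to the network. It would be useful to know when a simple memoryless rule attains the same order of time.

## Appendix

Vector norms are Euclidean and matrix norms are operator norms. For $U\subseteq V$ and a signing $Y$, define the symmetric matrix $L_Y$ on $\mathbb R^U$ by
$$\langle h,L_Yh\rangle=\frac1{2\Delta}\sum_{\{i,j\}\text{ inside }U}(h_i-Y_{ij}h_j)^2 .$$
A *Laplacian on $U$* is a convex combination $L$ of such matrices. It satisfies $0\preceq L\preceq I$.

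A nonempty set $U$ is *$(\kappa,r)$-expanding* if every $A\subseteq U$ of radius at most $r$ has at least $\kappa|A|$ links to $U\setminus A$. Taking a single node shows that $\kappa\le\Delta$ in this case.

### A Proof of Theorem 4.1

We begin with two standard lemmas.

**Lemma A.1 (Local Cheeger inequality).** *Let $U$ be $(\kappa,r)$-expanding, let $L$ be a Laplacian on $U$, and put $\gamma=\kappa^2/(4\Delta^2)$. If the support of $h\in\mathbb R^U$ has radius at most $r-t$, then*
$$\|(I-L/2)^th\|^2\le(1-\gamma/2)^t\|h\|^2 .$$

*Proof.* Let the support of $h$ have radius at most $r$. Integrating the expansion inequality over the level sets of $h^2$, and then using Cauchy–Schwarz, gives
$$\kappa^2\|h\|^4\le\Big(\sum|h_i^2-h_j^2|\Big)^2\le2\Delta\|h\|^2\sum(|h_i|-|h_j|)^2\le4\Delta^2\|h\|^2\langle h,Lh\rangle .$$
The sums are over links inside $U$. With $P=I-L/2$ we obtain $\|Ph\|^2\le\langle h,Ph\rangle\le(1-\gamma/2)\|h\|^2$. Each application of $P$ increases the radius of the support by at most one, so we may iterate. ∎

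**Lemma A.2 (Peeling).** *Let $W\subseteq V$ and $a>0$. Suppose that no nonempty $U\subseteq W$ is $(a/\sqrt{|U|},r)$-expanding. Then $W$ has a partition into sets of radius at most $r$ with at most $2a\sqrt{|W|}$ links between them.*

*Proof.* Start with $U=W$. Repeatedly remove from $U$ a set $A$ of radius at most $r$ that has fewer than $a|A|/\sqrt{|U|}$ links to $U\setminus A$. The total number of these links is at most $a\sum_{i=1}^{|W|}i^{-1/2}\le2a\sqrt{|W|}$. ∎

*Proof of Theorem 4.1.* Given the two runs, choose optimal labelings $y$ and $y'$ for their outcomes, uniformly and independently. Put $g_i=y_iy_i'$. A link with $g_i\ne g_j$ is violated in one of the runs or differs between them. Hence
$$\mathbb E\,\#\{\{i,j\}\in E:g_i\ne g_j\}\le3\varepsilon n.\tag{1}$$

*Step 1: distant values of $g$ are nearly independent.* Put $\ell=\lceil2/\eta\rceil$, and let $S\subseteq V$ have pairwise distances greater than $2\ell$. Condition on the initial memories and expand
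$$\mathbb E\Big[\prod_{i\in S}y_i\ \Big|\ x\Big]=\sum_{A\subseteq E}c_A\prod_{e\in A}x_e,\qquad\sum_Ac_A^2\le1 .$$
By Fact 2.3(ii), switching $x$ by $s$ multiplies the left side by $\prod_{i\in S}s_i$. So $c_A=0$ unless the nodes of odd degree in $A$ are exactly those of $S$.

In that case $A$ joins each $i\in S$ to another node of $S$, and therefore has at least $\ell$ links inside $B(i,\ell)$. These balls are disjoint, so $|A|\ge\ell|S|$. It follows that
$$0\le\mathbb E\prod_{i\in S}g_i=\mathbb E\sum_A(1-2\eta)^{|A|}c_A^2\le16^{-|S|}.\tag{2}$$

*Step 2: $g$ is not close to a fixed subspace of small dimension.* Greedy coloring divides $V$ into $M=\Delta^{2\ell+1}$ classes, each with pairwise distances greater than $2\ell$. Let $S$ lie in one class. Writing $e^{b_ig_i}=\cosh b_i\,(1+g_i\tanh b_i)$ and applying (2) to the subsets of $S$ gives
$$\mathbb E\exp\sum_{i\in S}b_ig_i\le\exp\Big(\frac12\sum_{i\in S}b_i^2+\frac{|S|}{16}\Big).$$
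Fix a nonempty $U\subseteq V$ and restrict $g$ to $U$. Hölder's inequality over the $M$ classes yields, for $b\in\mathbb R^U$,
$$\mathbb E\,e^{\langle b,g\rangle}\le\exp\Big(\frac M2\|b\|^2+\frac{|U|}{16M}\Big).$$
Let $\Pi$ be an orthogonal projection of rank $d$. Substitute $b=\Pi\zeta/\sqrt{2M}$ and average over a standard Gaussian vector $\zeta$. This gives
$$\mathbb E\exp\big(\|\Pi g\|^2/(4M)\big)\le2^{d/2}e^{|U|/(16M)} .$$
By Jensen's inequality,
$$\mathbb E\|\Pi g\|^2\le2Md+|U|/4.\tag{3}$$

*Step 3: no set is expanding.* Put $r=\lceil\Delta\ln\Delta/(\varepsilon\eta)\rceil$ and $\kappa=14\sqrt{\Delta\varepsilon n/|U|}$. Suppose that $U$ is $(\kappa,r)$-expanding. Then
$$\gamma=\frac{49\varepsilon n}{\Delta|U|}\ge\frac{49\varepsilon}\Delta .$$
Let $L$ be the Laplacian on $U$ of the all-positive signing. Let $\Pi$ project onto its eigenvectors with eigenvalues at most $\gamma/4$. Applying Lemma A.1 to each coordinate vector gives
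$$d\,(1-\gamma/8)^{2r}\le\operatorname{tr}(I-L/2)^{2r}\le|U|(1-\gamma/2)^r .$$
Thus $d\le|U|e^{-\gamma r/4}$. Since $\gamma r/4\ge12\ln\Delta/\eta\ge\ln(8M)$, we have $d\le|U|/(8M)$.

Now (3) gives $\mathbb E\|\Pi g\|^2\le|U|/2$. As $\|g\|^2=|U|$,
$$\mathbb E\langle g,Lg\rangle\ge\frac{\gamma|U|}8=\frac{49\varepsilon n}{8\Delta}.$$
But (1) gives $\mathbb E\langle g,Lg\rangle\le6\varepsilon n/\Delta$, a contradiction. Lemma A.2, with $W=V$ and $a=14\sqrt{\Delta\varepsilon n}$, completes the proof. ∎

### B Proof of Theorem 3.4

*Proof of statement (i).* Assume that $R=R_G(\varepsilon)$ is finite, and take a partition as in Definition 3.3. Fix an orientation of each link, and let $x$ be the signing obtained by reading $X(0)$ along these orientations.

The individuals forward the initial dyad and triad signs and reverse nothing before round $3R+1$. In that round, every member of a part $C$ knows all these signs inside $B(C,R)$. They determine the triad signs of $x$ there, and the products $x_{ij}X_{ij}(0)$.

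All members of $C$ select the lexicographically first signing $c$ that has the same triad signs as $x$ inside $B(C,R)$. For $i,j\in C$, individual $i$ reverses $X_{ij}$ exactly when $c_{ij}x_{ij}X_{ij}(0)=-1$. The resulting appraisals inside $C$ agree with $cx$, whose triads inside $B(C,R)$ are positive. Their frustration on $C$ is at most $\mathrm{gap}_R(C)$. Combining optimal labelings of the parts gives $\mathrm{fr}(X(3R+1))\le\varepsilon n$. ∎

We turn to statement (ii). By averaging, fix initial memories for which the hypothesis still holds. For an initial signing $x$, let $F(x)$ be the signing obtained by reading $X(T)$ along fixed orientations. With $x$ uniform, put
$$\Phi_U=\mathbb E\,\mathrm{fr}_U(F(x)).$$
Then $\Phi_V\le\varepsilon n$ and $F(x^s)=F(x)^s$.

**Lemma B.1 (Bound on the gaps).** *For every partition $\mathcal P$ of $V$, $\sum_{C\in\mathcal P}\mathrm{gap}_T(C)\le2\varepsilon n$.*

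*Proof.* Let $z$ be positive on all triads inside $B(C,T)$. By Fact 2.3(ii), $z=F(x)F(zx)$ inside $C$. Multiplying optimal labelings shows that
$$\mathrm{fr}_C(z)\le\mathrm{fr}_C(F(x))+\mathrm{fr}_C(F(zx)).$$
Since $zx$ is also uniform, $\mathrm{gap}_T(C)\le2\Phi_C$. Now sum over $C$. ∎

Set
$$N=\Delta^{T+3},\quad Q=N/\varepsilon,\quad\eta=\varepsilon/N^2,\quad t=\Big\lceil\frac{2\Delta}\varepsilon\ln Q\Big\rceil,\quad r=T+1+2t .$$
Then $Q\ge81$ and $t+1\le Q^2$. A ball of radius $T+1$ contains at most $N$ nodes and meets at most $N$ links. By Fact 2.3(i), the outcome on a link depends on at most $N$ entries of $x$. Moreover, the entries of $x$ at a node $v$ affect only links inside $B(v,T+1)$.

The next lemma is the main step.

**Lemma B.2 (Exclusion of expanding sets).** *Let $U\subseteq V$ be nonempty with $\ln(2|U|)\le Q^3$. Then $U$ is not $(\kappa,r)$-expanding for*
$$\kappa=32\sqrt{\Delta(\Phi_U/|U|+\varepsilon)} .$$

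*Proof.* Suppose that it is. Put
$$\gamma=\frac{\kappa^2}{4\Delta^2}=\frac{256}\Delta\Big(\frac{\Phi_U}{|U|}+\varepsilon\Big),\qquad\lambda=\frac\gamma{32},\qquad\delta=Q^{-25},\qquad J=\lceil Q^9\rceil .$$
Then $\gamma\le1/4$, $\lambda\ge1/Q$ and $e^{-\gamma t/20}\le\delta$. We construct a random vector $\psi_J$ and prove incompatible bounds on $\mathbb E\|\psi_J\|^2$.

*Step 1: a polynomial filter.* Let $k=\gamma t/8$. For $u\in[0,1]$, let $p(u)$ be the probability that a binomial variable with parameters $(t,u)$ is at most $k$. This is a polynomial of degree at most $t$ with values in $[0,1]$. Markov's inequality gives
$$p(u)\le2^k(1-u/2)^t,\qquad1-p(u)\le2^{-k}(1+u)^t .$$
By the first bound and Lemma A.1, every Laplacian $L$ on $U$ satisfies
$$\|p(L)h\|\le2^ke^{-\gamma t/4}\|h\|\le\delta\|h\|\tag{4}$$
whenever the support of $h$ has radius at most $T+1+t$.

By the second bound, $1-p\le e^{-\gamma t/20}\le\delta$ on $[0,\lambda]$. Considering $u\le\lambda$ and $u>\lambda$ separately, we get
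$$\lambda\big(1-p(u)^2\big)\le u\big(1-p(u)^2\big)+2\lambda\delta\qquad(0\le u\le1).\tag{5}$$

*Step 2: smoothing the initial condition.* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Choose a $C^2$ function $\mu:\mathbb T\to[-1,1]$ such that

- $\mu(\theta+\pi)=-\mu(\theta)$;
- $|\mu|=1$ outside a fraction $\eta$ of the circle;
- $|\mu'|\le2/\eta$ and $|\mu''|\le2/\eta^2$.

Quintic interpolation on two opposite arcs of length $\pi\eta$ gives such a function.

For $\alpha\in\mathbb T^E$, let $x$ have independent entries with means $\mu(\alpha_e)$, and define the Laplacian $L(\alpha)=\mathbb E_x L_{F(x)}$ on $U$. Its diagonal is constant. Its entry at a link is $-1/(2\Delta)$ times a multilinear function of at most $N$ of the numbers $\mu(\alpha_e)$. That function and its first and second partial derivatives are bounded by 1 in absolute value.

Bounding norms by row sums gives $\|\partial_eL\|\le1/\eta$. The nonzero rows and columns of $\partial_eL$ lie in a ball of radius $T+1$ about an endpoint of $e$. Hence, for $w\in[-\pi,\pi]^E$,
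$$\Big\|\sum_e(\partial_eL)^2\Big\|\le\frac N{\eta^2}\le Q^5,\qquad\Big\|\frac{d^2}{d\theta^2}L(\alpha+\theta w)\Big\|\le\frac{3\pi^2N^2}{\eta^2}\le Q^7.\tag{6}$$

Now let $\alpha$ be uniform. Let $\psi_{-1}$ minimize $\langle\psi,L(\alpha)\psi\rangle$ over the unit vectors $\psi\in\{\pm|U|^{-1/2}\}^U$, with ties broken lexicographically.

To bound the minimum, take two independent samples $x,x'$ given $\alpha$. Each is uniform, and they differ at a given link with probability at most $\eta$. So $F(x)$ and $F(x')$ differ on at most $\Delta|U|N\eta/2\le\varepsilon|U|$ links inside $U$ in expectation. Testing $L_{F(x')}$ on an optimal labeling for $F(x)$ on $U$ gives
$$\mathbb E\langle\psi_{-1},L(\alpha)\psi_{-1}\rangle\le\frac2\Delta\Big(\frac{\Phi_U}{|U|}+\varepsilon\Big)=\frac\lambda4.\tag{7}$$

*Step 3: transport retains most of the norm.* Let $w$ be uniform on $[-\pi,\pi)^E$ and independent of $\alpha$. For $0\le j\le J$, define
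$$\alpha_j=\alpha+\frac jJw,\qquad L_j=L(\alpha_j),\qquad K_j=p(L_j),\qquad\psi_j=K_j\psi_{j-1}.$$
Every $K_j$ is a contraction. Write
$$a_j=\langle\psi_{j-1},L_j\psi_{j-1}\rangle,\qquad b_j=\langle\psi_j,L_j\psi_j\rangle .$$
Applying (5) to $L_j$ gives
$$\lambda\big(\|\psi_{j-1}\|^2-\|\psi_j\|^2\big)\le a_j-b_j+2\lambda\delta .$$
For $j<J$, Taylor's formula and (6) give
$$a_{j+1}-b_j=\langle\psi_j,(L_{j+1}-L_j)\psi_j\rangle\le\frac{\|Z_j\|}J+\frac{Q^7}{J^2},$$
where $Z_j=\sum_ew_eK_j\,\partial_eL(\alpha_j)\,K_j$. Summing over $j$ and using $b_J\ge0$, we obtain
$$\lambda\big(1-\|\psi_J\|^2\big)\le a_0+\frac1J\sum_{j<J}\|Z_j\|+\frac{Q^7}J+2\lambda\delta(J+1).\tag{8}$$

We use the following inequality [19, Theorem 4.1.1]. For fixed symmetric $d\times d$ matrices $A_e$ and independent uniform signs $\sigma_e$,
$$\mathbb E\Big\|\sum_e\sigma_eA_e\Big\|\le\Big(2\ln(2d)\,\Big\|\sum_eA_e^2\Big\|\Big)^{1/2}.$$
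Since $\alpha$ is uniform, $\alpha_j$ is independent of $w$. Condition on $\alpha_j$ and on all $|w_e|$, and take $A_e=|w_e|K_j(\partial_eL)K_j$.

Inequality (4) applies to every vector in the range of $\partial_eL$. Therefore $A_e^2\preceq\pi^2\delta^2K_j(\partial_eL)^2K_j$. By (6) and the assumption on $|U|$,
$$\mathbb E\|Z_j\|\le(2Q^3\pi^2\delta^2Q^5)^{1/2}\le5\delta Q^4 .$$
Together with (7) and (8), this gives
$$\mathbb E\|\psi_J\|^2\ge1-\frac14-5\delta Q^5-\frac1Q-2\delta(J+1)\ge\frac12.\tag{9}$$

*Step 4: switching symmetry forces the norm to be small.* For $s\in\{-1,1\}^V$, let $D_s$ be the diagonal matrix of $s$ on $U$. Obtain $w^s$ from $w$ by adding $\pi$ to $w_e$ on each link $e=\{i,j\}$ with $s_is_j=-1$, and reducing into $[-\pi,\pi)$. This is an action of the group $\{-1,1\}^V$ that preserves the law of $(\alpha,w)$, and $w^{-s}=w^s$. Since $F(x^s)=F(x)^s$,
$$L(\alpha+w^s)=D_sL(\alpha+w)D_s.\tag{10}$$

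For fixed $(\alpha,w)$, consider $\Psi(s)=D_s\,\psi_J(\alpha,w^s)$. It satisfies $\Psi(-s)=-\Psi(s)$, so its mean over uniform $s$ is zero. Let $s_v$ be the sign vector that is negative only at $v$. The Poincaré inequality on the cube states that
$$\mathbb E_s\|\Psi(s)\|^2\le\frac14\sum_{v\in V}\mathbb E_s\|\Psi(s)-\Psi(ss_v)\|^2 .$$
Write $D_v=D_{s_v}$, and let a superscript $v$ mark quantities computed from $(\alpha,w^{s_v})$. Averaging over $(\alpha,w)$ and using the invariance of its law gives
$$\mathbb E\|\psi_J\|^2\le\frac14\sum_{v\in V}\mathbb E\|\psi_J-D_v\psi_J^v\|^2.\tag{11}$$

By (10), $D_vK_J^v=K_JD_v$. Also $\psi_0^v=\psi_0$. Telescoping therefore gives
$$\psi_J-D_v\psi_J^v=K_J(I-D_v)\psi^v_{J-1}+\sum_{j=1}^{J-1}K_J\cdots K_{j+1}h_{j,v},\tag{12}$$
where $h_{j,v}=(K_j-K_j^v)\psi_{j-1}^v$.

The vector $(I-D_v)\psi_{J-1}^v$ is supported at $v$. Since $\psi^v_{J-1}$ has the law of $\psi_{J-1}$,
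$$\sum_v\mathbb E\|(I-D_v)\psi_{J-1}^v\|^2\le4 .$$

To estimate $h_{j,v}$, use the identity
$$p(u)=\frac1{2\pi}\int_0^{2\pi}\Gamma(\theta)(1-u+ue^{\mathrm i\theta})^t\,d\theta,\qquad\Gamma(\theta)=\sum_{0\le l\le k}e^{-\mathrm il\theta}.$$
Here $|\Gamma|\le t+1$. The matrix $H_\theta=I-L_j+e^{\mathrm i\theta}L_j$ is a contraction, because it is normal and its eigenvalues lie between $1$ and $e^{\mathrm i\theta}$. We have
$$h_{j,v}=\frac1{2\pi}\int_0^{2\pi}\Gamma(\theta)(e^{\mathrm i\theta}-1)\sum_{l=0}^{t-1}H_\theta^{\,t-1-l}(L_j-L_j^v)(H_\theta^v)^l\psi_{j-1}^v\,d\theta .$$
The matrix $L_j-L_j^v$ has norm at most 1, and its nonzero rows and columns lie in $B(v,T+1)$. So $h_{j,v}$ is supported in $B(v,T+t)$, and
$$\|h_{j,v}\|^2\le4(t+1)^2t\sum_{l=0}^{t-1}\frac1{2\pi}\int_0^{2\pi}\big\|\mathbf 1_{B(v,T+1)}(H_\theta^v)^l\psi_{j-1}^v\big\|^2d\theta .$$
The vector $(H_\theta^v)^l\psi_{j-1}^v$ has norm at most 1, and its law does not depend on $v$. Each node belongs to at most $N$ of the balls $B(v,T+1)$. Thus
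$$\sum_v\mathbb E\|h_{j,v}\|^2\le4(t+1)^2t^2N\le4Q^9 .$$

In each of the $J$ terms of (12), the rightmost filter acts on a vector to which (4) applies. That filter contributes a factor $\delta$, and the others are contractions. By (11) and Cauchy–Schwarz,
$$\mathbb E\|\psi_J\|^2\le J^2\delta^2Q^9\le4Q^{-23}.$$
This contradicts (9). ∎

*Proof of statement (ii).* Reversing each initial link with probability $\eta=\varepsilon/N^2$ changes at most $\Delta nN\eta/2\le\varepsilon n$ links of $X(T)$ in expectation. Theorem 4.1 therefore gives a partition that cuts at most $28\sqrt{\Delta\varepsilon}\,n$ links. Its parts $W$ have radius at most $\lceil Q^2\Delta\ln\Delta\rceil$, so
$$\ln(2|W|)\le3Q^2\Delta(\ln\Delta)^2\le Q^3 .$$

Lemma B.2 thus applies to every nonempty $U\subseteq W$. Since $\Phi_U+\varepsilon|U|\le\Phi_W+\varepsilon|W|$, we may apply Lemma A.2 to $W$ with $a=32\sqrt{\Delta(\Phi_W+\varepsilon|W|)}$. This refines the partition into sets of radius at most $r$. By Cauchy–Schwarz, the number of additional links cut is at most
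$$64\sum_W\sqrt{\Delta(\Phi_W+\varepsilon|W|)\,|W|}\le64\sqrt{2\Delta\varepsilon}\,n\le91\sqrt{\Delta\varepsilon}\,n .$$

Since $r\ge T$, Lemma B.1 bounds the sum of $\mathrm{gap}_r$ over the final parts by $2\varepsilon n$. The cut links and the gaps total at most $121\sqrt{\Delta\varepsilon}\,n$. Hence
$$R_G\big(121\sqrt{\Delta\varepsilon}\big)\le r\le T+3+\frac{4\Delta}\varepsilon\ln Q\le\frac{5\Delta}\varepsilon\ln Q ,$$
which is statement (ii). The last display of the theorem follows by taking $T=T_G(\varepsilon)$ when this is finite. ∎

### C Proofs of Corollaries 3.5 and 4.2

*Proof of Corollary 3.5.* Fact 3.2 and Theorem 3.4(i) show that (b) implies (a).

Assume (a) and fix $\varepsilon\in(0,1]$. By Theorem 3.4(ii), there is an $R_0$ such that every $G\in\mathcal G$ has a partition into sets of radius at most $R_0$ that cuts at most $\varepsilon n/2$ links. Put
$$\varepsilon'=\frac{\varepsilon}{4\Delta^{R_0+2}},\qquad R=\max\Big\{R_0,\ \sup_{G\in\mathcal G}T_G(\varepsilon')\Big\}.$$
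By Lemma B.1 at accuracy $\varepsilon'$, at most $2\varepsilon'n$ parts have $\mathrm{gap}_R(C)>0$. Each contains at most $\Delta^{R_0+2}$ links, so splitting these parts into single nodes cuts at most $\varepsilon n/2$ further links. Fact 3.2 now gives (b). ∎

*Proof of Corollary 4.2.* Choose $\varepsilon_0\in(0,1]$ with $121\sqrt{\Delta\varepsilon_0}<\beta/2$. If $\Delta^{R+1}\le n/2$, every partition into sets of radius at most $R$ cuts at least $\beta n/2$ links. Theorem 3.4(ii) then gives the lower bound in (i). Theorem 4.1 gives (ii) once $c_2$ and $n_0$ are large enough.

Balls grow by a factor of at least $1+\beta/\Delta$ until they contain more than $n/2$ nodes. So $G$ has diameter $O(\ln n)$. If triad-wise balance implies two-faction balance, the partition $\{V\}$ shows that $R_G(\varepsilon)$ is at most the diameter. Theorem 3.4(i) gives the upper bound. ∎

### D Proof of Theorem 4.3

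*Proof.* Suppose that $N=\Delta^{T+3}\le n^{1/3}$. Order the nodes and the links. For $0\le j\le n$, let $s^j$ be negative exactly on the first $j$ nodes. For $0\le k\le|E|$, define the signing $x^{j,k}$ to be $+1$ on the first $k$ links and $s^j_us^j_v$ on each remaining link $\{u,v\}$.

These signings are indexed by a rectangular grid. Those on its boundary are two-faction balanced, and those with $j=0$, $j=n$ or $k=|E|$ are all-positive.

Changing one initial memory changes $\mathrm{fr}(X(T))$ by at most $N$. McDiarmid's inequality [20] states that such a function of $n$ independent variables exceeds its mean by $a$ with probability at most $\exp(-2a^2/(nN^2))$. Take $a=\beta n/20$. For large $n$, a union bound gives one choice of initial memories such that all outcomes on the grid have frustration at most $\beta n/10$, and the boundary signings are left unchanged.

Choose an optimal labeling $y^{j,k}$ for each outcome. On the boundary, take $y^{j,0}=s^j$ for $j<n$, and the all-positive labeling elsewhere.

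Adjacent grid points have initial conditions that differ only on links at one node. Their outcomes differ on at most $N$ links. So the set of nodes on which their labelings disagree has at most $\beta n/5+N<\beta n/4$ outgoing links. By expansion, this set has fewer than $n/4$ nodes or more than $3n/4$ nodes. Give the grid edge the sign $+1$ in the first case and $-1$ in the second.

The product of the signs around each unit square is $+1$. Otherwise, after reversing labelings as needed, four steps of Hamming length less than $n/4$ would lead from a labeling to its negative. Multiplying over all squares shows that the product around the boundary is $+1$.

However, for $n>4$ exactly one boundary edge is negative, namely the edge from $(n-1,0)$ to $(n,0)$. This contradiction shows that $\Delta^{T+3}>n^{1/3}$. ∎
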